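# The Accuracy of Belief Propagation Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Rapid convergence of loopy belief propagation (BP) is commonly taken as evidence that its estimates are good. If BP forgets its initialization within $r$ iterations, it is accurate on graphs of girth at least $2r$, and for binary variables girth $r$ is enough. We show that for general discrete variables, accuracy at girth $2r-1$ is undecidable. From any Turing machine we construct a positive pairwise potential for which BP converges on every graph, at any prescribed geometric rate. If the machine never halts, BP has error at most $\varepsilon$ at every node of every graph. If it halts, BP has error at least $1-\varepsilon$ at most nodes of some graphs, and it is NP-hard to distinguish these from graphs on which BP is accurate everywhere. Every valid, computable bound on a potential's worst-case error is therefore nearly vacuous for some potential on which BP always performs well.

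## 1 INTRODUCTION

Belief propagation (Pearl, 1988) computes exact marginals on trees and is routinely used on graphs with cycles, where its error is unknown. Its convergence, on the other hand, is easy to observe, and the two have long been thought to be related. Experiments suggest that BP is usually accurate when it converges (Murphy et al., 1999), and on a single cycle the same eigenvalues govern both properties (Weiss, 2000). Ihler (2007) turned a convergence analysis into an error bound for arbitrary pairwise models, and proposed that better convergence analyses would give better bounds. Behind this work is a basic question: given a model on which BP is well behaved, can we determine whether it is accurate?

We prove that we cannot, and locate the point at which the problem becomes undecidable. Convergence in $r$ iterations guarantees accuracy when all cycles have length at least $2r$. Once cycles of length $2r-1$ are allowed, no algorithm can separate potentials whose worst-case error is nearly zero from those whose worst-case error is nearly one. For one fixed potential, making the same distinction on a given graph is NP-hard. The source of undecidability is the recent disproof of the Aldous–Lyons conjecture (Bowen et al., 2024a,b). Our main task is to express that result through a single potential whose effects are absent on trees and, unless the machine halts, nearly invisible in the marginals of every finite graph.

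Section 2 fixes notation, and Section 3 recalls what tree expansions guarantee and states the main theorem. Section 4 collects three tools, which Section 5 uses to build the potential. We prove convergence in Section 6 and the accuracy statements in Section 7. Section 8 compares the result with earlier work.

## 2 GRAPHICAL MODELS

A *potential* $\psi$ is a symmetric matrix of positive rationals indexed by a finite alphabet. On a finite simple graph $G=(V,\mathcal E)$ it defines the Markov random field

$$p(\mathbf x)\propto\prod_{(u,v)\in\mathcal E}\psi(x_u,x_v).\tag{1}$$

We write $p_v$ for the marginal at $v$, $d_v$ for the degree of $v$, and $\|\cdot\|$ for total variation distance. The *girth* of $G$ is the length of its shortest cycle.

It is convenient to allow a positive rational weight $\omega(x_v)$ at each node as well. Such weights can be removed by replacing each state $x$ with a number of identical copies proportional to $\omega(x)$. This changes none of the distances considered below.

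### 2.1 BELIEF PROPAGATION

Starting from arbitrary positive messages $m^0$, BP computes messages and beliefs by

$$m^n_{uv}(x_v)\propto\sum_{x_u}\psi(x_u,x_v)\prod_{w\sim u,\ w\ne v}m^{n-1}_{wu}(x_u),\qquad M^n_v(x_v)\propto\prod_{u\sim v}m^n_{uv}(x_v).$$

If $M_v^n$ has a limit $M_v$ that does not depend on $m^0$, we call $\|p_v-M_v\|$ the *error* at $v$.

## 3 TREE EXPANSIONS

### 3.1 CONVERGENCE AND GIRTH

The *Bethe tree* at $v$ consists of the non-backtracking walks from $v$. The belief $M^n_v$ is the root marginal of this tree cut at depth $n$, with the initial messages acting as forcing functions at that depth. We therefore measure convergence by

$$\delta_n(\psi)=\sup\|p(x_0\mid\xi)-p(x_0\mid\xi')\|.$$

The supremum is over all finite trees with root $0$ and all configurations $\xi,\xi'$ of their nodes at depth $n$. The following facts are known (Tatikonda and Jordan, 2002; Weitz, 2006; Ihler, 2007).

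**Proposition 1.** *If $\delta_n\to0$, then on every graph $M_v$ exists and $\|M_v^n-M_v\|\le\delta_n$. The error is at most $\delta_n$ if the girth is at least $2n$. For binary variables, girth at least $n$ suffices.*

*Proof.* Take the convex hull of the root marginals of the Bethe tree under all configurations at depth $n$. It has diameter at most $\delta_n$ and contains $M_v^{n'}$ for every $n'\ge n$ and every initialization. This proves convergence.

If the girth is at least $2n$, the nodes within distance $n-1$ of $v$ induce a tree. Conditioning on all other nodes shows that $p_v$ lies in the hull. For binary variables, $p_v$ is the root marginal of the self-avoiding walk (SAW) tree under a configuration of its cycle-induced leaves (Weitz, 2006). If the girth is at least $n$, these leaves have depth at least $n$, so $p_v$ again lies in the hull. □

### 3.2 THE BOUNDARY CASE

Our main result concerns the first girth that Proposition 1 does not cover.

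**Theorem 2.** *There is an algorithm which, given a Turing machine $\Pi$, an integer $r\ge2$ and a rational $\varepsilon\in(0,1/4]$, outputs a potential $\psi$ with the following properties.*

*(a) For all $n\ge r$, $\delta_n(\psi)\le\varepsilon^{\,n-r+1}$.*

*(b) If $\Pi$ does not halt, the error is at most $\varepsilon$ at every node of every graph.*

*(c) If $\Pi$ halts, there is a polynomial-time map from Boolean formulas to graphs of maximum degree three and girth $2r-1$, such that:*

- *for an unsatisfiable formula, the error is at most $\varepsilon$ at every node;*
- *for a satisfiable formula, the error is at least $1-\varepsilon$ on at least a $1-\varepsilon$ fraction of the nodes.*

Parts (a) and (b) place no restriction on degrees. From now on we write $g=2r-1$.

## 4 TESTS, CUTS AND CYCLES

### 4.1 LOCAL TESTS

A *test* consists of a finite set $W$ of nonempty words in letters $\sigma_1^{\pm1},\dots,\sigma_k^{\pm1}$ and a family $\mathcal A$ of subsets of $W$. An *action* interprets the $\sigma_i$ as permutations of a finite set $X$. A point $x\in X$ *fails* if $\{w\in W:xw=x\}\notin\mathcal A$.

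**Theorem 3** (Bowen et al., 2024a,b). *From a Turing machine $\Pi$ one can compute a test and a rational $\alpha>0$ with the following properties. If $\Pi$ halts, there are actions in which an arbitrarily small fraction of the points fail. Otherwise, in every action at least an $\alpha$ fraction fail.*

The original statement concerns the sofic value of a finite distribution of such tests. Requiring a point to pass all of them gives the form above.

By adding unused letters we assume that $k\ge3$ is odd. We also assume $\mathcal A\ne\emptyset$, since otherwise $\Pi$ does not halt and a constant potential proves Theorem 2.

### 4.2 CUTS IN EXPANDERS

Let $\mathrm{uncut}(H)$ be the least number of monochromatic edges in a two-coloring of $H$. A graph has *expansion* $\chi$ if at least $\chi\min(|S|,|S^c|)$ edges leave each node set $S$.

**Lemma 4.** *There are rationals $0<\tau_0<\rho_0\le1$ and $\chi_0>0$, and a polynomial-time map from formulas to simple cubic graphs $H$ of expansion $\chi_0$, such that $\mathrm{uncut}(H)/|V(H)|$ is at most $\rho_0-\tau_0$ for satisfiable formulas and at least $\rho_0+\tau_0$ otherwise.*

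*Proof.* Without the expansion requirement, this is the gap hardness of MAX-CUT on cubic graphs (Arora et al., 1998; Alimonti and Kann, 2000). Padding with copies of $K_4$ and $K_{3,3}$ makes the thresholds constants.

Take such a graph, with $n$ nodes, and subdivide each edge twice. This preserves uncut and gives each original node three neighbors of degree two. Take also an explicit cubic expander on the original nodes (Alon, 2021). For each expander edge $hh'$, add triangles $abc$ and $a'b'c'$ and edges $aa'$ and $bb'$. Join $c$ and $c'$ to unused degree-two neighbors of $h$ and $h'$, respectively.

Whatever the colors of those neighbors, the best coloring of the new piece has exactly two monochromatic edges. The resulting cubic graph has $13n$ nodes, and uncut has increased by $3n$. Its expansion is bounded below, because it arises from an expander by inserting connected pieces of bounded size and adding edges. □

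### 4.3 COUNTING CYCLES

Many independent weak interactions can together reward a short cycle heavily while having almost no effect along a slightly longer path. For *keys* $y,y'\in\{\pm1\}^K$ and $0<\theta\le1/2$, let

$$R(y,y')=\prod_{j=1}^K(1+\theta y_jy'_j).$$

For a graph $F$, let $I(F)$ be the mean of $\prod_{(u,v)\in F}R(y_u,y_v)$ over independent uniform keys.

**Lemma 5.** *For each rational $w>1$ one can compute $K$ and a rational $\theta$ such that $(1+(2\theta)^{g+1})^K\le2$ and, for every $F$ of maximum degree at most three:*

*(i) if $F$ has girth at least $g$ and has $m$ cycles of length $g$, then $I(F)\le2^{|V(F)|}w^m$;*

*(ii) if $F$ contains a $g$-cycle, then $I(F)\ge w/2$;*

*(iii) if $F$ contains two $g$-cycles or a shorter cycle, then $I(F)\ge w^2/2$.*

*Proof.* Expanding the product shows that $I(F)^{1/K}$ is the sum of $\theta^{|F'|}$ over edge sets $F'$ with all degrees even. In $F$ these sets are disjoint unions of cycles. Hence

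$$(1+J)^K\le I(F)\le e^{KJ},\qquad J=\sum_{\text{cycles}}\theta^{\text{length}}.$$

There are at most $2^{\ell+1}|V(F)|$ cycles of length $\ell$. Put $K=\lceil\theta^{-g}\ln w\rceil$. As $\theta\to0$ we have $K\theta^g\to\ln w$ and $K\theta^{g+1}\to0$. In case (i), $J=m\theta^g+O(\theta^{g+1})|V(F)|$. In cases (ii) and (iii), $J\ge\theta^g$ and $J\ge2\theta^g$, respectively. All claims follow for a computable small $\theta$. □

We call such an $R$ a *$w$-counter*.

## 5 CONSTRUCTION

### 5.1 RINGS

Call a node *low* if its degree is at most three, and *high* otherwise. A *ring family* $U$ is a set of disjoint chordless $g$-cycles through low nodes. Let $e(U)\le g|U|/2$ be the number of edges joining two of its rings.

Suppose we are given a finite set $\Sigma$, weights $\lambda(s)>0$, and a symmetric matrix $A\ge0$ indexed by $\Sigma\times\mathbb Z_g$. Give each ring a state $s\in\Sigma$, and number its nodes consecutively by $\mathbb Z_g$ in one of the $2g$ ways. Each node $v$ then has a pair $(s_v,i_v)$. Summing over all these choices, define

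$$Y(U)=\sum\ \prod_{\text{rings}}\lambda(s)\prod_{(u,v)\text{ joining two rings}}\bigl(1+A((s_u,i_u),(s_v,i_v))\bigr).$$

The nodes numbered $0$, $\lfloor g/3\rfloor$ and $2\lfloor g/3\rfloor$ are called *ports* 1, 2 and 3 of their ring.

For an action $X$ and a graph $H$ from Lemma 4, we define a graph $G(X,H)$. It has a numbered ring $(x,h,j)$ for each $x\in X$, $h\in V(H)$ and $0\le j\le2k$. Its other edges are of three kinds.

1. Port 2 of $(x,h,j)$ is joined to port 1 of $(x,h,j+1)$, for $j<2k$.
2. Port 3 of $(x,h,i)$ is joined to port 3 of $(x\sigma_i,h,k+i)$, for $1\le i\le k$.
3. Each pair $(x,h)$ has three remaining *free* ports: ports 1 and 3 at $j=0$, and port 2 at $j=2k$. For each $x$, these are joined according to the edges of $H$.

Contracting the rings gives a simple cubic graph. Thus any cycle other than a ring has length at least $3(\lfloor g/3\rfloor+1)>g$.

The *fiber* of $x$ consists of the contracted rings with first coordinate $x$, together with their edges of kinds 1 and 3. It has $f=(2k+1)|V(H)|$ nodes, and expansion $\chi>0$ computable from $k$. It is obtained from $H$ by replacing edges with paths of odd length, so its uncut equals $\mathrm{uncut}(H)$.

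Write $N=f|X|$ for the number of rings, and let $c_0=4g(2k+1)2^g|\mathcal A|$.

**Lemma 6.** *For each rational $\eta\in(0,1)$ one can compute $\Sigma$ and rational $\lambda,A$ such that:*

*(i) $Y(U)\le c_0^{|U|}\eta^{3|U|-2e(U)}$ for every ring family $U$;*

*(ii) if $\Pi$ does not halt, $Y(U)\le\eta^{|U|}$ for every ring family $U$;*

*(iii) if $\Pi$ halts, there is an action $X$ such that, for every $H$, the family of all rings of $G(X,H)$ has $Y\ge4^{-N}$.*

*Proof.* Put $\eta_1=(\eta/c_0)^{2k+1}$, and take an integer $\beta$ with $\beta^{-\alpha}\le\eta_1$. For a small rational $t>0$, let $K_0=\lceil t^{-1}\ln\beta\rceil$.

*Records.* A *record* $z$ consists of a guess $a\in\mathcal A$ and two vectors $z^{\rm out}_{w,p},z^{\rm in}_{w,p}\in\{\pm1\}^{K_0}$ for each $w\in W$ and each position $p$ in $w$. With positions read cyclically, its weight is

$$\mu(z)=\beta^{-|a|}\prod_{w,p}\prod_{l=1}^{K_0}\frac{1+t_{w,p}\,z^{\rm in}_{w,p-1,l}\,z^{\rm out}_{w,p,l}}2 .$$

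Here $t_{w,p}=1/2$ for $p\ge2$, and $t_{w,1}=\pm2^{|w|-1}t$, with the plus sign exactly when $w\in a$. For small $t$, all weights are positive.

A pair $(z,\bar z)$ is *$i$-consistent* if $z^{\rm out}_{w,p}=\bar z^{\rm in}_{w,p}$ whenever $w_p=\sigma_i$, and $z^{\rm in}_{w,p}=\bar z^{\rm out}_{w,p}$ whenever $w_p=\sigma_i^{-1}$. For an action $X$, let $S(X)$ be the sum of $\prod_x\mu(z_x)$ over assignments in which every pair $(z_x,z_{x\sigma_i})$ is $i$-consistent. Each vector occurs in exactly one constraint.

The constraints arrange the vectors belonging to $w$ into cycles, one for each orbit $O$ of $w$. Summing them out gives

$$S(X)=\sum_{(a_x)}\prod_x\beta^{-|a_x|}\prod_w\prod_O\Bigl(1+\prod_{x\in O}(\pm t)\Bigr)^{K_0}.$$

As $t\to0$, an orbit's factor tends to $\beta^{\pm1}$ if $|O|=1$, and tends to 1 uniformly over $|O|\ge2$. Fix $t$ so that each is within a factor $2^{1/|W|}$ of its limit. In the limit, $x$ contributes $\beta^{-1}$ for each word on which $a_x$ and $\{w:xw=x\}$ disagree. So if $F$ points fail,

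$$2^{-|X|}\beta^{-|W|F}\le S(X)\le(2|\mathcal A|)^{|X|}\beta^{-F}.\tag{2}$$

*Ring states.* Let $\Sigma$ consist of pairs $(j,z)$ with $0\le j\le2k$ and $z$ a record. Two ports *fit* if, in some order, they are

1. port 2 of $(j,z)$ and port 1 of $(j+1,z)$;
2. port 3 of $(i,z)$ and port 3 of $(k+i,\bar z)$, where $1\le i\le k$ and $(z,\bar z)$ is $i$-consistent; or
3. two free ports.

Set $A=P^2$ on fitting ports and $A=0$ elsewhere, with $P$ to be chosen below. Set $\lambda(0,z)=P^{-3}\mu(z)$, and $\lambda(j,z)=P^{-3}$ for $j>0$.

*Bounds.* Expand the product of the factors $1+A$, and call an edge *selected* if it contributes $A$. A *skeleton* specifies the indices $j$, the numberings and the selected edges. There are at most $(2g(2k+1)2^{g/2})^{|U|}$ skeletons.

Fix a skeleton of nonzero weight, and let $u$ be the number of ports on no selected edge. Then $u\ge3|U|-2e(U)$, and the total power of $P$ is $P^{-u}$.

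Selected edges of kind 1 divide the rings into chains, each carrying one record. Let $X$ be the set of *complete* chains, those running from $j=0$ to $j=2k$. Every other chain has an unselected port, so there are at most $u$ of them. In particular $|U|\le(2k+1)(|X|+u)$.

Selected edges of kind 2 define $k$ partial injections on $X$. Extend them to permutations. Each added arc ends at a port that was unselected or selected toward an incomplete chain, so at most $(2k+1)u$ arcs are added.

Now drop all constraints involving incomplete chains, and sum over their records. Each contributes at most $\sum_z\max(1,\mu(z))$. Then enforce consistency on each added arc by overwriting the constrained vectors at its head. This disturbs no other constraint. Per arc, it has a bounded number of preimages and changes the weight by at most a factor $\max\mu/\min\mu$.

The skeleton therefore has weight at most $(Q/P)^uS(X)$, where $Q$ is computable from $\mu$ and $k$. Take $P=Q/\eta_1$. By (2),

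$$Y(U)\le c_0^{|U|}\max_{\text{skeletons}}\eta_1^u\beta^{-F}.$$

This gives (i). If $\Pi$ does not halt, then $\beta^{-F}\le\eta_1^{|X|}$, which gives (ii).

If $\Pi$ halts, choose an action with $\beta^{|W|F}\le2^{|X|}$. The skeleton used to define $G(X,H)$, with all joining edges selected, has $u=0$. Its weight is $S(X)^{|V(H)|}\ge4^{-N}$. □

### 5.2 THE POTENTIAL

We choose the parameters in order. Put

$$\kappa=(\varepsilon/2)^{r+1},\qquad\zeta=\kappa^4/22,\qquad\rho=\frac{\rho_0}{2k+1},\qquad\tau=\frac{\tau_0}{2k+1}.$$

Take an integer $C$ such that $C^{\rho-3/2}$ is rational and

$$c_0C^{-\tau}\le\zeta^g,\qquad 8c_0\,64^g\,C^{-\tau\varepsilon^2/4}\le\varepsilon^2/4.\tag{3}$$

Apply Lemma 6 with $\eta\le\min\{(\zeta/C)^g,\,C^{-4/\chi}\}$.

Each node has a *label*, which is *dead*, *idle* or *active*. Idle and active nodes are called *live*. An active label is a triple $(s,i,c)$ with $s\in\Sigma$, $i\in\mathbb Z_g$ and a *color* $c\in\{0,1\}$.

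The idle label has weight 1. An active label has weight $b^{-1}\lambda(s)C^{\rho-3/2}$ if $i=0$, and $b^{-1}$ otherwise, where $b$ is chosen next. Write $\Lambda/b$ for the total active weight. For two active labels define

$$L=(1+A)\,C^{[c\ne c']}-1\ge0.$$

Put $\Gamma=\Lambda(2+\max L)^3$ and $b=\Gamma/\zeta$.

Let $R$ be a $b^g$-counter, and put $\Psi_1=1+\max L+\max R$. Take an integer $B$ with

$$B^2/2\ge(\Psi_1^3/\zeta)^{2g},\tag{4}$$

and let $R'$ be a $B^{4g-1}$-counter.

The alphabet consists of the dead label, the active labels paired with keys for $R$, and the idle label paired with keys for $R'$. The weight of a label is spread uniformly over its keys. Define $\psi_0(x,x')$ as the sum of the weights of all allowed *marks*:

| Mark | Allowed when the endpoints are | Weight |
|---|---|---|
| closed | arbitrary | $1$ |
| link | both active | $L$ |
| ring | labeled $(s,i,c)$ and $(s,i\pm1,c)$ | $R(y,y')$ |
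| idle | both idle | $B^{-4}R'(y,y')$ |

Finally, let $\Psi=\max\psi_0$, and take a rational $\nu>0$ with $2\Psi\nu^{1/4}\le2^{-r-2}\zeta$. The potential $\psi$ is $\psi_0$ multiplied by $\nu^2$ for each live endpoint. The node weight $\omega$ is 1 for the dead state, and $\nu^{-7}$ times the weight above for a live state.

We treat marks as random variables, in the manner of Edwards and Sokal (1988), and call an edge *open* if it is not closed. Collecting the powers of $\nu$ at the nodes, a live node of degree $d$ receives the factor $\nu^{2d-7}$.

At a low node we divide by this factor. Live labels then have the weights listed above, and the dead label has weight at most $\nu\le\zeta$.

At a high node the dead label has weight 1. Since $2d-7\ge d/4$, the total weight of its live states, including all factors on its edges, is at most

$$2\nu^{2d-7}\Psi^d\le(2^{-r-2}\zeta)^d\le\kappa^{1+d},\tag{5}$$

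whatever the states of its neighbors. Accordingly, the *ground label* is idle at low nodes and dead at high nodes.

Active labels are expensive, and their cost is refunded when they close into a ring. A ring family then has the weight given by Lemma 6. Shorter or overlapping cycles could collect too large a refund, but on those the idle counter pays more. That payment does not show in node marginals, since by symmetry idle keys are always uniform.

## 6 BOUNDS ON MESSAGES

Fix a rooted tree and a configuration of its nodes at depth $n\ge r$. Call a node *excited* if it has an open edge or does not have its ground label.

**Lemma 7.** *Let $v$ have depth at most $n-r$. Given the marks of any set of edges with no endpoint within distance $r-1$ of $v$, the probability that $v$ is excited is at most $\kappa^{1+d_v}$.*

*Proof.* For high $v$ this follows from (5). Let $v$ be low. At most $2^{r+2}$ high nodes can be reached from $v$ within $r-1$ steps through low nodes. By (5), the probability that any of them is live is at most $\zeta$.

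Condition further on all labels other than that of $v$ and all marks not at $v$, and suppose that none of those high nodes is live. We sum over the keys. With the edges at $v$ removed, the key coordinates are independent, and each is a binary model on the forest of edges marked ring or idle. Nodes reached in this forest from a neighbor of $v$, within distance $r-1$ of $v$, are low and are not fixed.

If the at most two children of such a node have means of magnitude at most $a$ in their own subtrees, its mean has magnitude at most $2\theta a$. Starting from the bound 1 at distance $r$, each neighbor of $v$ has mean of magnitude at most $(2\theta)^{r-1}$.

Averaging over the key of $v$ leaves only terms with an even number of edges at $v$. The counters on those edges therefore multiply the weight by at most

$$\bigl(1+3\theta^2(2\theta)^{2r-2}\bigr)^K\le\bigl(1+(2\theta)^{g+1}\bigr)^K\le2,$$

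where $\theta$ and $K$ belong to the counter in use.

Compare each option at $v$ with the one in which $v$ is idle and its edges are closed. The dead label has relative weight at most $\zeta$. The idle label with some open edge has total relative weight at most $14B^{-4}\le14\zeta$. The active labels have total relative weight at most $2\Gamma/b\le2\zeta$. Altogether the probability is at most $18\zeta\le\kappa^4\le\kappa^{1+d_v}$. □

*Proof of Theorem 2(a).* We use the two-copy argument of van den Berg (1993). Sample states and marks independently under two configurations at depth $n$. Let $D$ be the component of the root among edges open in at least one copy.

If $D$ does not reach depth $n$, exchange the two copies' states and marks inside $D$. All edges leaving $D$ are closed in both copies, so this is a weight-preserving involution that exchanges the root states. The distance between the root marginals is thus at most the probability that $D$ reaches depth $n$.

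Consider a downward path $v_0,\dots,v_{n-r+1}$ from the root. Lemma 7 can be applied successively to the edges $(v_i,v_{i+1})$ with $i$ in one residue class modulo $r+1$. Taking the geometric mean over the classes, the path lies in $D$ with probability at most

$$\prod_{i=0}^{n-r}\bigl(2\kappa^{1+d_{v_i}}\bigr)^{1/(r+1)}\le\prod_{i=0}^{n-r}\frac{\varepsilon}{d_{v_i}}.$$

Summing over paths gives $\delta_n\le\varepsilon^{n-r+1}$. □

Applied at the root of the Bethe tree, Lemma 7 also shows that **on every graph, $M_v$ gives probability at least $1-\kappa$ to the ground label.**

## 7 ACCURACY

### 7.1 WHEN BP IS ACCURATE

For a ring family $U$ with a color on each ring, let $\mathrm{cut}(U)$ count the edges joining rings of different colors. Define

$$\Phi(U)=Y(U)\,C^{\,\mathrm{cut}(U)-(3/2-\rho)|U|}.$$

A *knot* is a subgraph on low nodes that is either a cycle shorter than $g$ or the union of two distinct intersecting $g$-cycles. Intersecting cycles on low nodes share an edge, so a knot has at most $2g-1$ edges and at most $2g$ nodes.

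A *shape* on a node set $S$ specifies the marks in $G[S]$, which nodes are dead, idle or active, and the colors of the active nodes. Its weight is the total weight of the assignments on $G[S]$ that agree with it. Node weights are always computed from degrees in $G$.

**Lemma 8.** *Let $S$ be a set of low nodes containing no knot. For a shape on $S$ of nonzero weight, let $U$ be the family of $g$-cycles whose edges are all marked ring. Let $a$ be the number of active nodes outside $U$. Then the shape has weight at most $2^{|S|}\zeta^a\Phi(U)$.*

*Proof.* The $g$-cycles in $S$ are disjoint and chordless, so $U$ is a ring family. Around a cycle of $U$, the state and color are constant, and $i$ makes $g$ steps of $\pm1$ with sum divisible by $g$. Since $g$ is odd, the steps all have the same sign. The numbering is therefore one of those in the definition of $Y$.

Apply Lemma 5(i) to the active nodes and to the idle nodes. The keys contribute at most $2^{|S|}b^{g|U|}B^{(4g-1)m}$, where $m$ counts the $g$-cycles marked idle. The edges of those cycles contribute $B^{-4gm}$, and the nodes of $U$ contribute $b^{-g|U|}$.

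Each remaining active node, together with the link weights on its edges, contributes at most $\Gamma/b=\zeta$. On edges joining rings of $U$, bound the remaining mark weight by $1+L$. Summing over states and numberings on $U$ then gives $\Phi(U)$. □

**Lemma 9.** *If every colored ring family in $G$ satisfies $\Phi(U)\le\zeta^{g|U|}$, then the error is at most $\varepsilon$ at every node of $G$.*

*Proof.* For $D\subseteq V$, let $Z(D)$ be the total weight of assignments on $G[D]$, and let $Z_{\rm act}(D)$ be the weight of those with all nodes active. Closing the edges that leave $D$ shows that $Z(V)\ge Z(D)Z(V\setminus D)$.

An open edge at an active node leads to another active node. Hence the probability that $v$ is active and has open component $D$ is at most $Z_{\rm act}(D)/Z(D)$.

Choose a maximal collection of disjoint knots in $G[D]$. Say it has $m$ members, with node set $S_1$, and let $S_0$ be the remaining low nodes of $D$. Give every node its ground label, mark the edges of these knots idle, and close all other edges. By Lemma 5(iii),

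$$Z(D)\ge\bigl(B^{-4(2g-1)}B^{2(4g-1)}/2\bigr)^m=(B^2/2)^m.$$

The set $S_0$ contains no knot, and it has at most $(2\cdot3^{3/2})^{|S_0|}\le11^{|S_0|}$ shapes with all nodes active. Lemma 8 and the hypothesis give $Z_{\rm act}(S_0)\le(22\zeta)^{|S_0|}=\kappa^{4|S_0|}$.

Each node of $S_1$, with its edges, contributes at most $\Psi_1^3$ to $Z_{\rm act}(D)$, and each high node is bounded by (5). Using (4) and $|S_1|\le2gm$, we obtain

$$Z_{\rm act}(D)/Z(D)\le\kappa^{\mathrm{vol}(D)},\qquad\mathrm{vol}(D)=\sum_{u\in D}(1+d_u).$$

A connected set containing $v$ can be encoded by a search that records one bit for each edge at each of its nodes. There are thus at most $2^j$ such sets of volume $j$. It follows that $v$ is active with probability at most $\sum_{j\ge1}(2\kappa)^j\le4\kappa$.

A low node is dead with probability at most $\nu$, and a high node is live with probability at most $\kappa$. So $p_v$ gives the ground label probability at least $1-5\kappa$, as does $M_v$.

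Multiplying all idle keys by one sign vector is a symmetry of the model. Hence $p_v$ is uniform over idle keys, and so is $M_v$, as one sees by starting BP from constant messages. Therefore $\|p_v-M_v\|\le5\kappa\le\varepsilon$. □

*Proof of Theorem 2(b).* By Lemma 6(ii), $\Phi(U)\le(\eta C^{g/2})^{|U|}\le\zeta^{g|U|}$ in every graph. Apply Lemma 9. □

### 7.2 WHEN BP FAILS

*Proof of Theorem 2(c).* Fix the action $X$ of Lemma 6(iii). Map a formula to $H$ by Lemma 4, and then to $G=G(X,H)$. Since $X$ is fixed, this takes polynomial time. The graph has maximum degree three, girth $g$ and no knots.

Put $\Delta=\rho f-\mathrm{uncut}(H)$. Then $\Delta\ge\tau f$ if the formula is satisfiable, and $\Delta\le-\tau f$ otherwise.

Let $U$ be a colored ring family. Let $n_x$ be its number of rings in the fiber of $x$, and let $m_x$ count the monochromatic fiber edges between them. Exactly $3|U|-2e(U)$ edges leave $U$, and by expansion this is at least $\chi\sum_x\min(n_x,f-n_x)$. Also $\mathrm{cut}(U)\le3|U|/2-\sum_xm_x$. Lemma 6(i) and $\eta\le C^{-4/\chi}$ give

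$$\Phi(U)\le c_0^{|U|}\prod_xC^{E_x},\qquad E_x=\rho n_x-m_x-4\min(n_x,f-n_x).$$

Extending the coloring to the whole fiber shows that $m_x\ge\mathrm{uncut}(H)-3(f-n_x)$. Consequently

$$E_x\le\begin{cases}-3n_x&\text{if }n_x\le f/2,\\ \Delta-(f-n_x)&\text{if }n_x>f/2.\end{cases}\tag{6}$$

Suppose the formula is unsatisfiable. Both cases of (6) give $E_x\le-\tau n_x$. By (3), $\Phi(U)\le\zeta^{g|U|}$, and Lemma 9 shows that BP is accurate at every node.

Suppose the formula is satisfiable. Both cases of (6) now give $E_x\le\Delta-\tau(f-n_x)$, so

$$\Phi(U)\le c_0^N\,C^{|X|\Delta-\tau(N-|U|)}.\tag{7}$$

For a lower bound on $Z(V)$, take an optimal coloring of $H$, and color ring $(x,h,j)$ by the color of $h$ plus $j$, modulo two. As $k$ is odd, all edges of kinds 1 and 2 are cut. Exactly $|X|\,\mathrm{uncut}(H)$ joining edges are monochromatic. Mark the edges of every ring as ring edges, and sum over closed and link marks elsewhere. Lemmas 5(ii) and 6(iii) yield

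$$Z(V)\ge8^{-N}C^{|X|\Delta}.$$

There are at most $4^{gN}4^{3gN/2}=32^{gN}$ shapes. By Lemma 8, (7) and (3), the ring family of a random shape satisfies

$$\Pr\bigl[N-|U|\ge\varepsilon^2N/4\bigr]\le\bigl(8c_0\,64^g\,C^{-\tau\varepsilon^2/4}\bigr)^N\le\varepsilon^2/4.$$

The expected fraction of inactive nodes is therefore at most $\varepsilon^2/2$. By Markov's inequality, at least a $1-\varepsilon$ fraction of the nodes are active with probability at least $1-\varepsilon/2$. BP gives that event probability at most $\kappa\le\varepsilon/2$, so the error at these nodes is at least $1-\varepsilon$. □

### 7.3 CONSEQUENCES FOR ACCURACY BOUNDS

Fix $r$ and $\varepsilon$. Call a potential *rapidly convergent* if it satisfies Theorem 2(a). Let $\mathrm{err}(\psi)$ be the supremum of the error over all graphs and nodes. The following statements remain true if only graphs of maximum degree three and girth $2r-1$ are allowed.

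**Corollary 10.**

*(i) Suppose an algorithm lists valid upper bounds on $\mathrm{err}(\psi)$ for rapidly convergent $\psi$. Then for some such $\psi$ with $\mathrm{err}(\psi)\le\varepsilon$, it never lists a bound below $1-\varepsilon$.*

*(ii) Among rapidly convergent $\psi$ with $\mathrm{err}(\psi)\ge1-\varepsilon$, the size of the smallest graph having an error of at least $1/2$ is not bounded by any computable function of $\psi$.*

*(iii) There is a fixed rapidly convergent $\psi$ with the following property, unless NP = coNP. No polynomial-time verifier with polynomial-size certificates accepts every graph whose errors are all at most $\varepsilon$ while rejecting every graph with an error of at least $1-\varepsilon$.*

*Proof.* If (i) failed, Theorem 2 would let us enumerate the machines that do not halt. The errors on a given graph can be computed to any precision, by part (a). So if (ii) failed, checking finitely many graphs would decide halting. A verifier as in (iii) would, by part (c), provide short certificates of unsatisfiability. □

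Part (i) applies to an algorithm that searches all proofs in a sound, effectively axiomatized theory. For some potential, then, BP is accurate on every graph and the theory cannot prove it. Part (ii) says that no computable amount of testing on small graphs establishes accuracy. Part (iii) does not need Theorem 3, since a test that every point passes will serve.

## 8 COMPARISONS WITH EARLIER WORK

The bounds of Wainwright et al. (2003), Leisink and Kappen (2003), Ihler (2007) and Mooij and Kappen (2008) give regions guaranteed to contain the true marginal. They remain valid for our potentials, which are very strong in the dynamic-range measure used by Ihler. Theorem 2 limits every possible refinement of them. Unless P = NP, any valid polynomial-time error bound is at least $1-\varepsilon$ at some node of a graph where BP converges rapidly and is accurate everywhere. Classical hardness results for approximate inference (Roth, 1996) make no promise about the behavior of BP.

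Sly (2008) showed that a multi-state model can have a unique Gibbs measure on the regular tree but not on a regular graph with short cycles. His use of cycles to produce behavior absent on trees is the closest antecedent of our construction. Liu et al. (2024) ruled out a broad class of extensions of Weitz's reduction. Neither work addresses whether BP's error can be computed.

Theorem 2 also bears on Ihler's question of whether forcing functions on the SAW tree can always produce the true marginal. On the graphs of part (c), cycle-induced leaves have depth at least $2r-1$. Every belief they can produce is within $\varepsilon^r$ of $M_v$, while the true marginal can be at distance $1-\varepsilon$.

Several ideas in the proof come from elsewhere. Borgs et al. (2013) showed that partition functions of weak interactions determine local subgraph counts. Encoding MAX-CUT in the phases of a gadget follows Sly (2010), and superimposing an expander on a hard instance is a step in Dinur (2007). Letting a halting computation select between two phases is familiar from Cubitt et al. (2015).

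## 9 CONCLUSIONS AND FUTURE DIRECTIONS

For general discrete variables, convergence within $r$ iterations certifies accuracy at girth $2r$. At girth $2r-1$, the worst-case error may be nearly zero or nearly one, and no algorithm can tell which. Stronger guarantees must use information beyond the rate of convergence, such as a binary alphabet or a bound on potential strength.

Our alphabets are very large and grow with the machine. It remains open whether undecidability persists for an alphabet of fixed size, and what accuracy rapid convergence implies as a function of that size. The construction also depends on measuring error at single nodes, because the idle counter changes pairwise marginals on knots. It would be interesting to know whether the accuracy of BP's pairwise beliefs is equally hard to decide.

**References**

P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 237, 2000.

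N. Alon. Explicit expanders of every degree and size. *Combinatorica*, 41, 2021.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45, 1998.

C. Borgs, J. Chayes, J. Kahn, and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures Algorithms*, 42, 2013.

L. Bowen, M. Chapman, A. Lubotzky, and T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110, 2024a.

L. Bowen, M. Chapman, and T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173, 2024b.

T. Cubitt, D. Pérez-García, and M. Wolf. Undecidability of the spectral gap. *Nature*, 528, 2015.

I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 54, 2007.

R. Edwards and A. Sokal. Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev. D*, 38, 1988.

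A. T. Ihler. Accuracy bounds for belief propagation. In *UAI*, 2007. arXiv:1206.5277.

M. Leisink and H. Kappen. Bound propagation. *J. AI Research*, 19, 2003.

K. Liu, N. Mani, and F. Pernice. Counterexamples to a Weitz-style reduction for multispin systems. arXiv:2411.06541, 2024.

J. Mooij and H. Kappen. Novel bounds on marginal probabilities. arXiv:0801.3797, 2008.

K. Murphy, Y. Weiss, and M. Jordan. Loopy belief propagation for approximate inference: An empirical study. In *UAI*, 1999.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

D. Roth. On the hardness of approximate reasoning. *Artificial Intelligence*, 82, 1996.

A. Sly. Uniqueness thresholds on trees versus graphs. *Ann. Appl. Probab.*, 18, 2008.

A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

S. Tatikonda and M. Jordan. Loopy belief propagation and Gibbs measures. In *UAI*, 2002.

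J. van den Berg. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 152, 1993.

M. Wainwright, T. Jaakkola, and A. Willsky. Tree-based reparameterization framework for analysis of sum-product and related algorithms. *IEEE Trans. IT*, 49, 2003.

Y. Weiss. Correctness of local probability propagation in graphical models with loops. *Neural Computation*, 12, 2000.

D. Weitz. Counting independent sets up to the tree threshold. In *STOC*, 2006.
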